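# Tight Approximation Guarantees for the Original Non-Dominated Sorting Genetic Algorithm II (NSGA-II)

Claude

*Autonomous unpublished manuscript*

## Abstract

The NSGA-II is usually run with a population too small to hold the Pareto front. How well it then approximates the front is known only for variants with a modified selection. We prove the first such guarantees for the original algorithm, which computes the crowding distance once per iteration, and we give matching lower bounds.

On OneMinMax, for all population sizes between $\varepsilon n$ and $(2-\varepsilon)n$, the largest gap on the front after $O(n\log n)$ iterations is $\Theta(\log n)$, while the average distance from the front to the population is constant. We then regard problems in which all solutions are Pareto optimal and variation can reach the whole front. Here the gaps in a region *grow exponentially* with the density of the offspring in that region. For population size $N$, the largest gap lies between $\Omega(\log N/N)$ and $O(1/\log N)$, and both bounds are attained. Already for $f(x)=(x^2,1-x^2)$, and for a pseudo-Boolean analogue with standard bit-wise mutation, it is $\Theta(1/\log^2N)$. Hence the original NSGA-II can need an exponentially larger population than the variant that updates the crowding distances.

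## 1 Introduction

The Pareto front of a multi-objective problem is often much larger than any affordable population. The task of a multi-objective evolutionary algorithm is then to spread its population over the front without leaving large gaps. The most widely used algorithm for this task is the NSGA-II [DPAM02].

Its mathematical analysis began with the work of Zheng and Doerr [ZD23]. They showed that a population of size $4(n+1)$ quickly covers the $n+1$ front points of OneMinMax, whereas one of size $n+1$ misses a constant fraction of them for an exponential time. With coordinated sortings, twice the size of the front suffices [BQ22]. The experiments in [ZD23] also showed that the small population is spread very evenly. This raised the question of how well the NSGA-II approximates a front that it cannot cover.

So far, this question has been answered only for other algorithms. If the crowding distances are updated after each removal, as proposed by Kukkonen and Deb [KD06], or if only one offspring is generated per iteration, then the largest gap on OneMinMax becomes at most about twice the optimum [ZD25]. Guarantees also exist for a modified crowding distance [ZGD24], the NSGA-III [DZD25], and the SPEA2 [ADKL25]. For three or more objectives, both the original and the sequential selection approximate poorly [TZD27].

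For the original NSGA-II with two objectives, it was noted in [KD06] that one selection step can delete a whole crowded region. The closest work to ours, [ZD25], constructs two combined parent and offspring populations from which one step creates gaps of length $\Theta(\log n)$ and $n/3$, respectively. Whether such situations arise in a run was left open. To the best of our knowledge, no guarantee and no super-constant lower bound on the approximation ratio is known for actual runs. The difficulty is that a good approximation, once found, can be lost at any time.

**Our Contributions.** We determine the approximation quality of the original NSGA-II in two settings.

For OneMinMax, we allow all population sizes $\varepsilon n\le N\le(2-\varepsilon)n$, uniform or binary tournament selection, and bit-wise mutation with or without uniform crossover. After $O(n\log n)$ iterations, the gap lengths have an exponential tail, so the largest gap is $O(\log n)$ (Theorem 14). This explains the even spread observed in [ZD23]. It is also best possible: the largest gap remains $\Omega(\log n)$ for $\exp(n^{\Omega(1)})$ iterations (Theorem 16).

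For variation that can reach the whole front, our results hold for all sufficiently large $N$. Where the offspring have density $\lambda$, the gaps have length $e^{\Theta(\lambda)}/N$ (Theorem 4). The NSGA-II thus represents worst those parts of the front that are easiest to find. This gives tight general bounds (Theorem 5) and an exponential separation from the sequential variant (Theorem 6). On $f(x)=(x^2,1-x^2)$, gaps of length at most $\epsilon$ need a population of size $\exp(\Theta(\epsilon^{-1/2}))$ instead of $O(1/\epsilon)$.

The upper bounds rest on the idea that the flaw of the selection limits its own effect. Random clusters of offspring are deleted in one step, which scatters moderate gaps over the front. The end points of such gaps have a large crowding distance, so they survive the next iteration and prevent the loss of a long interval.

Section 2 introduces the algorithm and two tools. Section 3 treats global variation, where the arguments are simplest. Sections 4 and 5 prove the upper and the lower bound for OneMinMax. Section 6 concludes and lists what remains open.

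## 2 Preliminaries

We maximize functions $f=(g,s-g)$ with $g:\Omega\to[0,s]$. All solutions are Pareto optimal, so that, as in [ZD25], only the diversity mechanism matters. We call $g(x)$ the *position* of $x$. For OneMinMax, $\Omega=\{0,1\}^n$, $s=n$, and $g$ counts the ones.

A population *occupies* a set if one of its members has its position in this set. Let $\operatorname{gap}(P)$ be the supremum of the lengths of the subintervals of $[0,s]$ not occupied by $P$. On OneMinMax, once $0$ and $n$ are occupied, this is the maximal empty interval size of [ZD25]. Its optimal order is $s/N$.

We write $[a..b]$ for an interval of integers. The letters $c$ and $C$ denote positive constants that may change between occurrences, and $N$ is always sufficiently large.

### The NSGA-II

The algorithm starts with an arbitrary population $P_0$ of size $N$. In iteration $t$, it adds $N$ offspring to $P_t$, which gives the multiset $R_t$. We assume that, given the past, the offspring are independent and identically distributed. We write $q_t$ for the distribution of their position.

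The multiset $R_t$ is sorted once by each objective. In each list, the first and the last individual receive the value $\infty$. Every other individual receives the difference of the objective values of its two neighbors. The *crowding distance* $\operatorname{cDis}(x)$ is the sum of the two values. We omit the usual normalization, which here scales all values by the same factor. The $N$ individuals with largest crowding distance survive and form $P_{t+1}$, with ties broken uniformly at random.

We regard two conventions for individuals with equal position. With *reversed sorting*, the second list is the reverse of the first. With *stable sorting*, such individuals appear in the same order in both lists. Both have the following property (compare [BQ22]).

> (1) Of $m$ individuals sharing a position, exactly $\min\{m,2\}$ have a positive crowding distance. Let the nearest other occupied positions to the left and right have distances $a$ and $b$. For $m=1$, the positive value is $2(a+b)$. For $m\ge2$, the positive values are $2a$ and $2b$ (reversed) or twice $a+b$ (stable). Each outermost position holds an individual with infinite crowding distance.

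An interval is *wiped out* in iteration $t$ if $R_t$ occupies it and $P_{t+1}$ does not. Let $G=16s/N$. The first lemma uses an averaging argument as in [ZD25].

**Lemma 1.** *Fewer than $N/2$ members of $R_t$ have a crowding distance above $G$, so all of these survive. An interval is not wiped out if it contains a closed interval of length $G$ that $R_t$ does not occupy.*

*Proof.* At most four crowding distances are infinite, and the finite ones sum to at most $4s$. Hence fewer than $4+N/4\le N/2$ exceed $G$. For the second claim, assume that $R_t$ occupies the larger interval. Then this interval contains the occupied position nearest to the unoccupied subinterval on one of its two sides. By (1), this position holds an individual with crowding distance above $G$. ∎

The second lemma is a standard Poisson approximation, compare [MU05]. In the *Poisson model*, the offspring positions form a Poisson process with intensity measure $Nq_t$.

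**Lemma 2.** *Condition on the past of iteration $t$. Let $B_1,\dots,B_k$ be disjoint sets of positions. Let $E_i$ be an event depending only on the offspring positions in $B_i$ and on independent random variables attached to $B_i$. If each $E_i$ has probability at least $p$ in the Poisson model, then in the actual process more than $pk/6$ of the events occur with probability at least $1-4e^{-pk/24}$.*

*Proof.* Assume $k\ge2$, as otherwise the claim is trivial. Keep the $\lfloor k/2\rfloor\ge k/3$ sets of smallest $q_t$-measure. Their union has measure $m\le\frac12$. In the Poisson model, the corresponding events are independent, so a Chernoff bound gives a failure probability of at most $e^{-pk/24}$. The actual process is the Poisson model conditioned on having $N$ points. For events depending only on the union, this conditioning increases probabilities by a factor of at most
$$\frac{\max_j\Pr[\operatorname{Poi}((1-m)N)=j]}{\Pr[\operatorname{Poi}(N)=N]}\le (N/2)^{-1/2}\cdot e\sqrt N<4.\qquad∎$$

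## 3 Approximation Quality of the NSGA-II with Global Variation

In this section, $s=1$ and the sorting is reversed, which is no restriction when all positions are distinct. Thus the $i$-th of the sorted positions $v_1\le v_2\le\dots$ has crowding distance $2(v_{i+1}-v_{i-1})$.

We say that the offspring have *density at least $\lambda$ on $I$ at resolution $\rho$* if $q_t(B)\ge\lambda|B|$ holds surely, for all $t$ and all intervals $B\subseteq I$ of length at least $\rho$. We first show that a constant density forces the selection to remove all very crowded individuals.

**Lemma 3.** *For each $\alpha\in(0,1]$ there are constants $r\in\mathbb N$ and $\eta\in(0,1]$ with the following property. If the offspring have density at least $\alpha$ on $[0,1]$ at resolution $1/(12N)$, then for each $t\ge r$, with probability $1-e^{-\Omega(N)}$, no member of $R_t$ with crowding distance below $\eta/N$ survives.*

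*Proof.* Let $h_0=1/(12N)$. Call an offspring *isolated* if all other members of $R_t$ have distance at least $h_0$ from it. Cut $[0,1]$ into $12N$ equal cells. Fewer than half of them contain or neighbor one of the other $2N-1$ individuals. Hence each offspring is isolated with probability at least $\alpha/2$. Moving one offspring changes the number of isolated ones by at most $3$. By the method of bounded differences [McD89], with probability $1-e^{-\Omega(N)}$ at least $\gamma N$ offspring are isolated, where $\gamma=\alpha/4$. We assume this for the iterations $t-r,\dots,t$, where $r=\lceil3/\gamma\rceil$.

Call a member of a sorted multiset $X$ *$h$-exposed* if it is first, last, or has a list neighbor at distance at least $h$. Let $a_h(X)$ be the number of these members. An $h$-exposed individual has crowding distance at least $2h$. An individual with crowding distance at least $2h$ is $h/2$-exposed, and remains so when others are removed. Hence $a_{h/2}(P_{t+1})\ge\min\{N,a_h(R_t)\}$.

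Let $K=\lceil4/\gamma\rceil$ and $h\le h_0$. We claim that
$$a_{h/K}(R_t)\ge a_h(P_t)+\gamma N/3.\tag{2}$$
Apart from the first and the last, each $h$-exposed parent chooses an adjacent gap of $P_t$ of length at least $h$. At most $N/K$ gaps receive $K$ or more offspring, and these are chosen by at most $2N/K\le\gamma N/2$ parents. For every other parent, the chosen gap is cut into pieces one of which has length at least $h/K$. Walk from the parent into the gap and stop at the individual before the first such piece. This individual is $h/K$-exposed.

No walk crosses such a piece, so different walks stop at different individuals. No walk stops at an isolated offspring, since it moves in steps shorter than $h_0$. Isolated offspring are also $h/K$-exposed, so $a_{h/K}(R_t)\ge a_h(P_t)-2-\gamma N/2+\gamma N$. This proves (2).

With $h_i=h_0(2K)^{-i}$, induction gives $a_{h_i}(P_{t-r+i})\ge\min\{N,i\gamma N/3\}$. Thus $a_{h_r}(P_t)=N$. By (2), at least $N$ members of $R_t$ have crowding distance at least $2h_r/K=:\eta/N$. ∎

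We call the variation *global* if, for a constant $\alpha>0$ and the corresponding $\eta$, the offspring have density at least $\alpha$ on $[0,1]$ at resolution $\rho=\eta/(14N)$. Apart from this, $q_t$ may depend on the past in any way.

The next theorem shows that where the offspring density is $\lambda$, intervals stop being unoccupied at length $e^{\Theta(\lambda)}/N$.

**Theorem 4.** *Assume that the variation is global. Let $t>r$, let $\lambda\ge\alpha$, and let $I$ be an interval of length $\ell\ge1/N$. With constants depending only on $\alpha$, the following holds.*

*(a) If surely $q_t(I\setminus g(P_t))\le\lambda\ell$, then $I$ is unoccupied in $P_{t+1}$ with probability at most $C\exp(-N\ell e^{-C\lambda})$.*

*(b) If the offspring have density at least $\lambda$ on $I$ at resolution $\rho$, then $P_{t+1}$ occupies the middle third of $I$ with probability at most $CN\ell e^{-c\lambda}+e^{-cN}$.*

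*Proof.* Cut an interval $B$ of length at least $1/N$ into $\lceil7N|B|/\eta\rceil\ge7$ equal cells. Their length lies in $[\rho,2\rho]$. Call $B$ *flooded* if each cell receives an offspring. Then all individuals outside the first and the last cell of $B$, but in $B$, have crowding distance at most $12\rho<\eta/N$. So if the event of Lemma 3 holds, the closed middle third of a flooded interval contains no survivor.

For (b), note that $I$ has $O(N\ell)$ cells, and each receives no offspring with probability at most $e^{-\lambda\eta/14}$.

For (a), we may assume $\ell\ge3G$ by enlarging $C$. Choose $\Omega(N\ell)$ disjoint subintervals of $I$ of length $3G=48/N$. In the Poisson model for iteration $t-1$, each is flooded with constant probability. By Lemmas 2 and 3, with probability $1-O(e^{-cN\ell})$ there are $k=\Omega(N\ell)$ disjoint closed intervals of length $G$ in $I$ that $P_t$ does not occupy.

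At least half of these have $q_t$-measure at most $2\lambda\ell/k=O(\lambda/N)$. In the Poisson model for iteration $t$, each of them receives no offspring with probability $e^{-O(\lambda)}$. By Lemma 2, one of them is unoccupied in $R_t$, except with probability $4\exp(-ke^{-O(\lambda)}/48)$. In this case, $I$ is not wiped out by Lemma 1. Finally, $R_t$ fails to occupy $I$ with probability at most $e^{-\alpha N\ell}$. Since $\lambda\ge\alpha$, the sum of these probabilities has the claimed form. ∎

**Theorem 5.** *Assume that the variation is global. Let $t\ge r+2$, and let $A>0$ be a constant.*

*(a) With probability $1-O(e^{-\sqrt N})$, we have $c\ln N/N\le\operatorname{gap}(P_t)\le C/\ln N$.*

*(b) If in addition $q_\tau(I\setminus g(P_\tau))=O(|I|)$ for all $\tau$ and all intervals of length at least $1/N$, then $\operatorname{gap}(P_t)=\Theta(\log N/N)$ with probability $1-O(N^{-A})$.*

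*(c) For each $N$ there is an instance with $\alpha=\frac12$ such that $\operatorname{gap}(P_t)=\Omega(1/\log N)$ with probability $1-O(N^{-A})$.*

*Proof.* For the lower bound in (a), choose $\Omega(N/\log N)$ disjoint intervals of length $c\ln N/N$. In the Poisson model, each is flooded with probability at least $(1-e^{-\alpha\eta/14})^{14c\ln N/\eta}$. This is at least $N^{-1/4}$ for small $c$. Lemmas 2 and 3 give the claim.

For the upper bounds, cut $[0,1]$ into intervals of equal length $\ell$. If all are occupied, then $\operatorname{gap}(P_t)\le2\ell$. We apply Theorem 4(a) and a union bound. In (a), $\lambda=1/\ell$ is always admissible, and a suitable $\ell=\Theta(1/\log N)$ gives $e^{-C\lambda}\ge N^{-1/4}$. In (b), $\lambda$ is constant, and a suitable $\ell=\Theta(\log N/N)$ suffices.

For (c), let the offspring be uniform in $\Omega=[0,1]$. Let $g$ be the piecewise linear function through $(0,0)$, $(\frac12,\ell)$, and $(1,1)$. The density is $1/(2\ell)$ on $[0,\ell]$ and at least $\frac12$ elsewhere. Apply Theorem 4(b) with $\ell=c/\ln N$ for a small $c$. ∎

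Logarithmic rates also arise for very simple fixed problems. We regard $f=(y^\kappa,1-y^\kappa)$ for a constant $\kappa\ge1$ in two versions. A bias of this type is built into the benchmark DTLZ4 [DTLZ05].

- *Real-valued version.* Here $\Omega=[0,1]$ and $y(x)=x$. After any crossover, the mutation adds Gaussian noise of fixed variance, resampled until the result is feasible.
- *Pseudo-Boolean version.* Here $\Omega=\{0,1\}^n$ with $n=2^k-1$, and $n\cdot y(x)$ is the bit-wise XOR of all indices $i\in[1..n]$ with $x_i=1$. Offspring are generated by standard bit-wise mutation, and $N\le cn$ for a small constant $c$.

**Theorem 6.** *In both versions, for every constant $A$ and every $t\ge r+2$, with probability $1-O(N^{-A})$,*
$$\operatorname{gap}(P_t)=\begin{cases}\Theta(\log N/N)&\text{if }\kappa=1,\\ \Theta\big((\log N)^{-\kappa/(\kappa-1)}\big)&\text{if }\kappa>1.\end{cases}$$

*Proof.* In the real-valued version, the density of $y$ lies between two positive constants. In the pseudo-Boolean version, mutation changes the XOR by a given nonzero value with probability at least $1/(en)$, namely through a single flip. This probability is at most $1/n$, because invertible linear maps of $\mathbb F_2^k$ permute the indices and act transitively on the nonzero values. So a $y$-interval of length $z\ge4/n$ is hit with probability at least $z/(2e)$. Any $y$-interval of length $z$ is hit outside the parent's position with probability at most $z+1/n$.

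Under $y\mapsto y^\kappa$, the preimage of an interval $B\subseteq[0,\ell]$ has length between $|B|/(\kappa\ell^{1-1/\kappa})$ and $|B|^{1/\kappa}$. Hence the offspring have density $\Omega(\ell^{-(\kappa-1)/\kappa})$ on $[0,\ell]$, in the pseudo-Boolean version at resolution $4\kappa/n$. In particular, the variation is global. Also, every interval of length $\ell\ge1/N$ satisfies the assumption of Theorem 4(a) with $\lambda=O(\ell^{-(\kappa-1)/\kappa})$.

For $\kappa=1$, Theorem 5(b) applies. For $\kappa>1$, let $\ell=b(\ln N)^{-\kappa/(\kappa-1)}$. For a small constant $b$, Theorem 4(b) with $I=[0,\ell]$ gives the lower bound. For a large constant $b$, we have $e^{-C\lambda}\ge N^{-1/4}$ in Theorem 4(a), and a union bound gives the upper bound. ∎

For comparison, the sequential variant reaches $\operatorname{gap}(P_t)\le3/N$ in $O(\log N)$ iterations with high probability whenever the variation is global. Indeed, each cell of length $1/N$ receives an offspring within this time. By the averaging argument of [ZD25], removing the currently most crowded of more than $N$ individuals creates a gap of length at most $2/(N-1)$.

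## 4 Approximation Quality of the NSGA-II on OneMinMax

From now on, $f$ is OneMinMax and $\varepsilon n\le N\le(2-\varepsilon)n$ for a constant $\varepsilon>0$. The sorting is stable or reversed.

Each offspring is generated as follows. With a constant probability $p_c\in[0,1)$, two parents are selected independently and recombined by uniform crossover. Otherwise, one parent is selected and copied. The result undergoes bit-wise mutation with rate $1/n$. Parents are selected either uniformly or by binary tournaments between two different individuals, with ties broken randomly. As in [DPAM02], tournaments use the crowding distances from the last survival selection (initially those in $P_0$).

Two new difficulties arise. Mutation is local, and tournaments may give no offspring to exactly those crowded regions that are in danger of being wiped out.

We call the positions $0,\dots,n$ *sites* and write *w.o.p.* for "with probability $1-e^{-\Omega(n)}$". Let $w=\lceil G\rceil+1=O(1)$, so that $w$ consecutive sites span a length of at least $G$.

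Let $Z(X)$ be the number of individuals in $X$, counting at most two per site. A population is *lean* if it has at most two members per site. By (1), exactly $Z(R_t)$ individuals have a positive crowding distance. If $Z(R_t)\le N$, they all survive, so no occupied site is lost and $Z(P_{t+1})=Z(R_t)$. If $Z(R_t)\ge N$, only they can survive, so $P_{t+1}$ is lean. A lean $P_t$ gives $Z(R_t)\ge N$, so leanness is never lost.

The *fertility* $\varphi(x)\le2$ of $x\in P_t$ is $N$ times the probability that one parent selection returns $x$. If $j$ other members of $P_t$ have at most the crowding distance of $x$, then
$$\varphi(x)\ge j/N.\tag{3}$$
By Lemma 1, a crowding distance above $G$ thus implies $\varphi(x)\ge\frac12$.

The *intensity* of a site $u$ is $\mu_t(u)=Nq_t(u)$. Suppose that $x\in P_t$ has distance $d\le\xi n$ from $u$, and that at least $\xi n$ of its bits move it towards $u$ when flipped. Then, with $(\xi/0)^0=1$,
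$$\mu_t(u)\ge\tfrac14(1-p_c)\,\varphi(x)\,(\xi/d)^d.\tag{4}$$

We start with an upper and a lower bound on the intensities.

**Lemma 7.** *If $P_t$ is lean, then $\mu_t(u)=O(1)$ for all sites $u$.*

*Proof.* Mutation moves an individual by $d$ sites with probability at most $1/d!$. It thus suffices to show that the position before mutation equals $u$ with probability $O(1/n)$. A selected parent lies on a given site with probability at most $4/N$, which settles the case without crossover.

Let the parents lie on sites $a$ and $b$ and have Hamming distance $m\in[|a-b|..n]$. Their child lies on $\frac{a+b}2+\operatorname{Bin}(m,\frac12)-\frac m2$. By the standard estimate for binomial probabilities, this equals $u$ with probability
$$O\big((|a-b|+1)^{-1/2}\exp(-(u-\tfrac{a+b}2)^2/n)\big).$$
Summing first over all pairs with a fixed difference $a-b$ and then over the differences gives $O(\sqrt n\cdot\sqrt n)$. Each pair of sites has probability at most $16/N^2$. ∎

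**Lemma 8.** *Let $\gamma>0$ and $L\ge1$ be constants. Let $S$ be a set of at least $\gamma n$ sites, each within distance $L$ of a member of $P_t$. Then there are $\Omega(n)$ disjoint windows $[u-L..u+L]\subseteq[0..n]$ with $u\in S$ all of whose sites have intensity $\Omega(1)$.*

*Proof.* Assign to each $u\in S$ a member of $P_t$ within distance $L$. Discard $u$ if it is within distance $\xi n+L$ of $0$ or $n$, or if its individual has fertility below $\xi$. By (3), at most $2(\xi n+L+1)+(2L+1)(\xi N+1)$ sites are discarded. This is at most $\gamma n/2$ for a small constant $\xi$. Keep every $(2L+1)$-st of the remaining sites and apply (4). ∎

Crowding distances are integers, and the positive ones are at least $2$. We realize the random tie-breaking by giving each member of $R_t$ an independent uniform *label* in $(0,1)$. Its *priority* is its crowding distance plus its label, and the $N$ highest priorities survive. An iteration is *$\delta$-strict* if no priority below $2+\delta$ survives. It is *$\delta$-lenient* if all priorities above $3-\delta$ survive.

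An interval $B$ of sites is *$\delta$-cleared* if each of its sites receives at least two offspring and, on each inner site, both individuals with positive crowding distance have labels below $\delta$. By (1), a $\delta$-strict iteration leaves no survivor on the inner sites of such an interval. The two relevant labels of each site can be drawn in advance, so Lemma 2 applies to this event. Its probability in the Poisson model is at least
$$\prod_{u\in B}\tfrac16\,\delta^2\min\{1,\mu_t(u)\}^2.\tag{5}$$

**Lemma 9.** *Let $\gamma$ and $L$ be positive constants.*

*(a) If at least $\gamma n$ sites hold fewer than two members of $P_t$ and are within distance $L$ of a member of $P_t$, then w.o.p. $Z(R_t)\ge Z(P_t)+\Omega(n)$.*

*(b) W.o.p., if $Z(R_t)\ge N+\gamma n$, then iteration $t$ is $\gamma/8$-strict.*

*Proof.* By Lemmas 8 and 2, w.o.p. $\Omega(n)$ of the sites in (a) receive an offspring. For (b), w.o.p. at most $\gamma n$ of the $2N\le4n$ labels are below $\gamma/8$. Then at least $N$ priorities are at least $2+\gamma/8$. ∎

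A *hole* of $P_t$ is a maximal interval of unoccupied sites. It is *old* if it was also unoccupied in $R_{t-1}$. Assume that $0$ and $n$ are occupied, and consider an old hole $[a+1..b-1]$ with at least $w$ sites. Both $a$ and $b$ hold an individual with crowding distance above $G$, and $a\le n/2$ or $b\ge n/2$. By (4), *such a hole receives an offspring with probability at least some constant $p_0>0$*. This is also true in the Poisson model.

**Lemma 10.** *For every constant $A$ there is a $C$ such that, with probability $1-O(n^{-A})$, all $P_t$ with $t\ge Cn\ln n$ are lean and occupy $0$ and $n$.*

*Proof.* The largest occupied site $v_t$ never decreases and holds an individual of fertility at least $\frac12$. So it increases with probability $\Omega((n-v_t)/n)$, which gives $E[n-v_t]\le n(1-c/n)^t$. The smallest occupied site is symmetric. Hence both $0$ and $n$ are occupied after $O(n\log n)$ iterations with the required probability.

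As long as the population is not lean, no site is lost and all holes are old. The hole around a fixed unoccupied interval of $w$ sites then shrinks with probability at least $p_0$ in each iteration. After $O(n)$ further iterations, w.o.p. the population is lean or has no hole of $w$ sites. At most $N/2$ sites hold two or more individuals, so at least $\varepsilon n/2$ sites hold fewer. By Lemma 9(a), $Z$ now grows by $\Omega(n)$ per iteration, and w.o.p. the population is lean after $O(1)$ more iterations. ∎

The next lemma says that an iteration which can wipe out a dense region is preceded by one which creates protective holes.

Let $\sigma=(1-p_c)/5$. An offspring is an exact copy of a parent with probability at least $(1-p_c)/4$. Hence w.o.p.

> (6) at most $(1-\sigma)N$ members of $R_t$ lie on sites not occupied by $P_t$.

**Lemma 11.** *There is a constant $\delta>0$ such that, if $P_{t-1}$ is lean, then w.o.p. iteration $t-1$ is $\delta$-strict or iteration $t$ is $\delta$-lenient.*

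*Proof.* Call a site *saturated* in a lean population $P$ if it holds two individuals and has two occupied neighbors. Let $W(P)$ be the number of occupied sites that are not saturated. Members of $R_t$ on sites saturated in $P_t$ have crowding distance at most $2$. By (1) and (6), at most $2W(P_t)+(1-\sigma)N$ members of $R_t$ have crowding distance $3$ or more.

Assume $W(P_t)\le\sigma N/4$. Then this number is at most $(1-\sigma/2)N$. W.o.p., at most $\sigma N/2$ labels exceed $1-\sigma/8$. So at most $N$ priorities exceed $3-\sigma/8$, and iteration $t$ is $\sigma/8$-lenient.

Now assume $W(P_t)>\sigma N/4$, and let $X=Z(R_{t-1})-N$. As multisets of sites, both $P_{t-1}$ and $P_t$ arise by truncating $R_{t-1}$ to two individuals per site and then deleting $X$ individuals. So they differ on at most $2X$ sites, and $W(P_t)\le W(P_{t-1})+6X$. Thus $X\ge\sigma N/48$ or $W(P_{t-1})\ge\sigma N/8$.

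An unsaturated occupied site other than $0$ and $n$ holds a single individual or has an unoccupied neighbor. Hence, by Lemma 9(a), w.o.p. the second alternative also implies $X=\Omega(n)$. By Lemma 9(b), iteration $t-1$ is then strict for some constant. We let $\delta$ be the smallest of the constants obtained. ∎

We fix this $\delta$ and omit it from the terms strict, lenient, and cleared. We now deal with tournaments. We show that an individual can be infertile only if it had an unusually large label in the last selection.

**Lemma 12.** *Let $\beta\in(0,1)$ be constant and let $P_{t-1}$ be lean. Then w.o.p. all members of $P_{t+1}$ whose label in iteration $t$ was at most $1-\beta$ have fertility $\Omega(1)$.*

*Proof.* By Lemma 11, it suffices to treat two cases.

*Iteration $t$ is lenient.* Apply Lemma 8 with $L=1$ to the at least $N/2$ sites occupied by $P_t$, and then Lemma 2. W.o.p., $\Omega(n)$ windows receive two offspring on each site. So $\Omega(n)$ members of $R_t$ have crowding distance $2$. W.o.p., $\Omega(n)$ of them have a label above $1-\delta$ and thus survive. All survivors have crowding distance at least $2$, so (3) gives the claim.

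*Iteration $t-1$ is strict.* We first find many long holes near survivors. Cut $[0..n]$ into $\lceil(n+1)/m\rceil$ segments of at most $m$ sites. Let $V$ be a union of segments containing at least $\sigma N/4$ sites occupied by $P_{t-1}$. By Lemma 8, (5), and Lemma 2, some window of radius $w+1$ with center in $V$ is cleared in iteration $t-1$, except with probability $4e^{-cn}$. Here $c$ does not depend on $m$.

For a large constant $m$, a union bound over the $2^{\lceil(n+1)/m\rceil}$ unions shows that w.o.p. this holds for all such $V$. Consider the union of the segments containing no center of a cleared window. It follows that all but $\sigma N/4$ sites occupied by $P_{t-1}$ are within distance $m$ of such a center.

By (6) and leanness, at least $\sigma N/2$ sites are occupied by both $P_{t-1}$ and $P_t$. Hence $\Omega(n)$ centers $u$ are within distance $m$ of a member of $P_t$. By strictness, $P_t$ does not occupy $[u-w..u+w]$ for these $u$.

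Let $h\in[2,G]$ be an integer, and let it be even if the sorting is reversed. By (1), this covers all positive crowding distances up to $G$. Consider the event that in iteration $t$ the window $[u-w..u+w]$ receives two offspring on $u$, one on $u-\lfloor h/2\rfloor$, one on $u+\lceil h/2\rceil$, and no others. By Lemmas 8, 7, and 2, w.o.p. this happens for $\Omega(n)$ of the centers. Each of these then holds two individuals with crowding distance exactly $h$.

So w.o.p., for each of the $O(1)$ values of $h$, there are $\Omega(n)$ members of $R_t$ with crowding distance $h$ and label above $1-\beta$. If an individual with crowding distance $h$ and label at most $1-\beta$ survives, then all of these survive as well, and (3) gives the claim. Survivors with crowding distance above $G$ have fertility at least $\frac12$. ∎

We can now prove the central estimate. Let $d_0=4w+4$.

**Lemma 13.** *Let $P_{t-3}$ be lean and let $d\ge d_0$. The probability that $k$ given disjoint intervals of $d$ sites are all wiped out in iteration $t$ is at most $Ce^{-cdk}$.*

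*Proof.* Since $dk\le n+1$, we may assume all events that hold w.o.p. Each interval has at least half of its sites in $[0,n/2]$ or in $[n/2,n]$. In these halves we choose $b=\Omega(dk)$ disjoint blocks of $2w+2$ consecutive sites. The $w$ sites of a block farthest from $n/2$ form its *source*, and the other $w+2$ form its *target*.

If all intervals are wiped out, then by Lemma 1 no block contains $w$ consecutive sites unoccupied in $R_t$. In particular, each block then contains an individual with crowding distance at least $2$. If iteration $t$ is lenient, these $b$ individuals must all have labels of at most $1-\delta$. This has probability at most $(1-\delta)^b$.

By Lemma 11, it remains to treat the case that iteration $t-1$ is strict. Let $\beta=1/(16w)$. The sources contain at most $2wb$ members of $R_{t-2}$ with positive crowding distance, and only these can belong to $P_{t-1}$. With probability at least $1-e^{-b/24}$, at most $b/4$ of them have a label above $1-\beta$. By Lemma 12 for iteration $t-2$, one of the following then holds.

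- At least $b/4$ sources are unoccupied in $P_{t-1}$. By Lemmas 7 and 2, with probability $1-4e^{-\Omega(b)}$, a number $\Omega(b)$ of them receive no offspring in iteration $t-1$.
- At least $b/2$ sources contain a member of $P_{t-1}$ with fertility $\Omega(1)$. By (4) with $\xi=\frac12$, all sites of the corresponding targets have intensity $\Omega(1)$. By (5) and Lemma 2, with probability $1-4e^{-\Omega(b)}$, a number $\Omega(b)$ of these targets are cleared in iteration $t-1$.

In both cases, $\Omega(b)$ blocks contain $w$ consecutive sites unoccupied in $P_t$. By Lemmas 7 and 2, with probability $1-4e^{-\Omega(b)}$ one of these stretches receives no offspring in iteration $t$. Then the interval containing it is not wiped out. ∎

It remains to balance the creation of holes against their closing. Let $M_t(d)$ be the number of intervals of $d$ sites that $P_t$ does not occupy.

**Theorem 14.** *Consider the NSGA-II on OneMinMax as described in this section. If $P_\tau$ is lean and occupies $0$ and $n$, then for all $t\ge\tau+Cn$ and all $d\ge1$,*
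$$E[M_t(d)]\le Cne^{-cd}.$$
*Consequently, for every constant $A$ there is a $C'$ such that the following holds for every initial population and every $t\ge C'n\ln n$. With probability $1-O(n^{-A})$, we have $\operatorname{gap}(P_t)\le C'\ln n$. Moreover, the average distance from a site to $P_t$ has expectation $O(1)$.*

*Proof.* We may assume $d\ge d_0$. Let $F_t(d)$ be the number of intervals of $d$ sites wiped out in iteration $t$. Let $H_t(d)$ be the number of old holes of $P_t$ with at least $d$ sites, and let $S_t(d)$ be the number of these that receive an offspring.

There are $M_t(d)-M_t(d+1)$ holes with at least $d$ sites. Each of them that is not old contains an interval counted by $F_{t-1}(d)$. An offspring in such a hole destroys at least one unoccupied interval of $d$ sites. Hence
$$\begin{aligned}H_t(d)&\ge M_t(d)-M_t(d+1)-F_{t-1}(d),\\ M_{t+1}(d)&\le M_t(d)-S_t(d)+F_t(d).\end{aligned}\tag{7}$$

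We have $E[S_t(d)]\ge p_0E[H_t(d)]$. By Lemma 13, $E[F_t(d)]=O(ne^{-cd})$ for $t\ge\tau+3$. So for $t\ge\tau+4$, the numbers $x_t(d)=E[M_t(d)]\le n+1$ satisfy
$$x_{t+1}(d)\le(1-p)\,x_t(d)+p\,x_t(d+1)+b(d)\quad(d_0\le d<D),\qquad x_t(D)=0,\tag{8}$$
with $p=p_0$, $D=n+1$, and $b(d)=O(ne^{-cd})$.

The function $x^*(d)=\frac1p\sum_{d'=d}^{D-1}b(d')$ satisfies (8) with equality. Subtracting it and iterating $j$ times gives
$$x_{t+j}(d)\le x^*(d)+(n+1)\Pr[\operatorname{Bin}(j,p)<D].\tag{9}$$
For $j\ge2(n+1)/p_0$, the last term is $e^{-\Omega(n)}$. This proves the first claim.

The bound on the largest gap follows from Lemma 10 and Markov's inequality. The last claim follows from Lemma 10 because, when $0$ and $n$ are occupied, the distances from all sites to $P_t$ sum to at most $\sum_dM_t(d)$. ∎

## 5 A Logarithmic Lower Bound for OneMinMax

We keep the setting of Section 4 and show that its logarithmic bound cannot be improved. The plan is to clear an interval of $\ell$ sites with probability $e^{-O(\ell)}$. This requires fertile parents close to most of its sites. We therefore first turn Theorem 14 into a statement that holds with very high probability. Let $D=\lceil n^{1/10}\rceil$.

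**Lemma 15.** *Let $P_\tau$ be lean and occupy $0$ and $n$, and let $t\ge\tau+Cn$ for a sufficiently large constant $C$. With probability $1-e^{-\Omega(D)}$, all holes of $P_t$ have fewer than $D$ sites, and the fourth powers of their sizes sum to $O(n)$.*

*Proof.* For each $i\in[t-n-1..t]$ and $d\in[d_0..D]$, each of the following statements fails with probability $e^{-\Omega(D)}$.

- $M_i(D)=0$. This follows from Theorem 14 and Markov's inequality.
- $S_i(d)\ge\frac{p_0}6H_i(d)-D$. This is trivial if $p_0H_i(d)\le6D$, and otherwise follows from Lemma 2.
- $F_i(d)\le dk$, where $k=\lceil e^2(n+1)e^{-cd}\rceil+D$ and $c$ is the constant from Lemma 13. Otherwise $k$ disjoint intervals of $d$ sites are wiped out. This has probability at most $\binom{n+1}kCe^{-cdk}\le Ce^{-k}$.

Assume that all of these hold. By (7), the numbers $M_i(d)$ themselves satisfy (8) with $p=p_0/6$ and $b(d)=O(dne^{-cd}+D^2)$. By (9) with $j=n$, we obtain $M_t(d)=O(ne^{-cd/2}+D^3)$.

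A hole of size $z$ contributes $\sum_{d\le z}d^2(z-d+1)\ge z^4/12$ to the sum $\sum_{d<D}d^2M_t(d)$. This sum is $O(n+D^6)=O(n)$. ∎

**Theorem 16.** *Consider the NSGA-II on OneMinMax as described in Section 4. For every constant $A$ there are $c,C>0$ such that, for every initial population, with probability $1-O(n^{-A})$,*
$$\operatorname{gap}(P_t)\ge c\ln n\quad\text{for all }t\text{ with }Cn\ln n\le t\le\exp(n^{1/11}).$$

*Proof.* By Lemma 10 and a union bound, it suffices to show that a lean $P_t$ as in Lemma 15 leads to $\operatorname{gap}(P_{t+1})=\Omega(\log n)$ with probability $1-e^{-\Omega(D)}$.

For each site $u$, let $x(u)$ be a nearest member of $P_t$, and let $d(u)\le D$ be its distance from $u$. Let $a(x)$ be the number of sites with $x(u)=x$. By Lemma 15, both $\sum_ud(u)^2$ and $\sum_xa(x)^2$ are $O(n)$.

At least $\varepsilon n/2$ sites hold fewer than two individuals. For a suitable constant $L$, at most $\varepsilon n/4$ sites have $d(u)>L$. By Lemma 9, w.o.p. iteration $t$ is $\delta'$-strict for a constant $\delta'>0$.

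Sort $P_t$ by increasing crowding distance. By (3), the $(i+1)$-st individual has fertility at least $i/N$. We ignore the at most $2D+1$ sites assigned to the first individual. With $\ln_+=\max\{\ln,0\}$, the other sites satisfy
$$\sum_u\ln_+\frac1{\varphi(x(u))}\le\sum_xa(x)^2+\sum_{i=1}^N\ln^2\frac Ni=O(n).$$
For $u\in[n/4,3n/4]$, we can apply (4) with $\xi=\frac15$. This gives
$$\ln_+\frac1{\mu_t(u)}\le O(1+d(u)^2)+\ln_+\frac1{\varphi(x(u))}.$$
Hence the values $\ln_+(1/\mu_t(u))$ of the non-ignored sites in this range sum to $O(n)$.

Cut this range into intervals of $\ell+2$ sites, where $\ell=O(\log n)$. By averaging, $\Omega(n/\ell)$ of them contain no ignored site and satisfy $\sum_u\ln_+(1/\mu_t(u))=O(\ell)$. By (5), each of these is $\delta'$-cleared in the Poisson model with probability at least $e^{-K\ell}$, where the constant $K$ does not depend on $\ell$.

Let $\ell=\lfloor\ln n/(4K)\rfloor$. By Lemma 2, one of the intervals is $\delta'$-cleared with probability $1-\exp(-\Omega(n^{3/4}/\log n))$. Its $\ell$ inner sites are then unoccupied in $P_{t+1}$. ∎

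## 6 Conclusion

We proved tight approximation guarantees for the NSGA-II with its original survival selection. On OneMinMax with a population of linear size, it is within a constant factor of the optimum on average, and off by a factor of $\Theta(\log n)$ in its largest gap. With global variation, the gaps grow exponentially with the local offspring density, so a mild bias of the problem can raise the required population size exponentially. This gives a strong mathematical reason to prefer the sequential selection of [KD06].

Our results are asymptotic, and we made no attempt to optimize the constants. The most interesting case left open is OneMinMax with $N=o(n)$, where mutation steps are much shorter than the typical gap. Our proofs also do not cover dominated solutions, one-bit mutation, fair or two-permutation parent selection, or independent random tie-breaking in the two sortings.
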